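\documentclass[aps,pra,twocolumn]{revtex4-2}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\Prob}{\text{Prob}}
\newcommand{\pbr}{\pi^{(\text{PBR})}}

\begin{document}

\title{Direct proof of asymptotic optimality for prediction-based
tests of local realism}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Experimental evidence against local realism is commonly reported as a
$p$-value. Zhang, Glancy, and Knill [Phys. Rev. A \textbf{84}, 062118
(2011)] showed that their prediction-based-ratio (PBR) protocol gives
$p$-values that are valid against local realistic models with memory
and that, in a stable experiment, decrease at the largest possible
exponential rate. We give a short, self-contained proof of this
theorem. The denominators of the PBRs, taken together, form one of the
models to be rejected. Every competing protocol must be valid for that
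model, and this alone prevents it from having a better rate. The
resulting inequality, used twice, gives both the upper bound on the
rate and its attainment with probability one. It replaces Bahadur's
theorem and the divergence estimates of the original optimality proof.
\end{abstract}

\maketitle

\section{Introduction}
\label{sect:introduction}

Some correlations predicted by quantum mechanics have no explanation
under local realism (LR)~\cite{Bell}. An experiment that looks for them
has finitely many trials, so a local realistic model (LR model) may
reproduce its results by chance. Such a model may also adjust its
behavior in response to earlier settings and outcomes~\cite{Barrett}.
One therefore reports a $p$-value that is valid for all LR models,
including those with memory~\cite{Gill}. If the $p$-value after $n$
trials is $2^{-Gn+o(n)}$, then $G$ is called the confidence-gain rate.

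Zhang, Glancy, and Knill~\cite{ZGK} introduced the
prediction-based-ratio (PBR) protocol for this purpose. Before each
trial one predicts the distribution of its result and finds the LR
distribution closest to the prediction. One then multiplies a running
statistic by the ratio of the two probabilities of the result that
occurs. Their main theorem says that the reciprocal of this statistic
is a valid $p$-value and that it is asymptotically optimal. That is,
for independent and identically distributed (i.i.d.) trials and any
converging method of prediction, its gain rate is the statistical
strength of van Dam, Gill, and Gr\"unwald~\cite{VanDam}, which no valid
protocol can exceed.

Validity has a proof of a few lines, which we keep. The work lies in
optimality, which is usually treated as two problems. First, one bounds
the rate of an arbitrary protocol, for which Ref.~\cite{ZGK} relies on
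a theorem of Bahadur~\cite{Bahadur}. Second, one computes the rate of
the PBR statistic, whose factors are dependent and change as the
predictions improve.

Here we solve both problems with one inequality. A device with memory
can run the PBR calculation itself and, at each trial, use the LR
distribution that is about to appear in the denominator. This device is
an LR model. Up to prediction errors, the PBR statistic is the
likelihood ratio of the experiment to this model, and a $p$-value that
is valid for the model cannot be much smaller than the reciprocal of
that ratio. Thus a PBR protocol with converging predictions does as
well as any valid protocol. It remains to find the rate of just one
such protocol, and for the one that always predicts the true
distribution, the rate is given by the law of large numbers.

Section~\ref{sect:results} states the theorem and relates our argument
to earlier ones. Section~\ref{sect:theory} contains the complete proof.
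The appendix discusses the definitions and recovers the supplementary
results of Ref.~\cite{ZGK} on estimators and numerical errors.

\section{Comparison of Proofs}
\label{sect:results}

The result of a trial is a combination $x=(i,j,a,b)$ of settings $i,j$
and outcomes $a,b$, taken from a finite set. The settings have fixed
probabilities $s_{i,j}>0$. The set $\cL$ of LR distributions is the
convex hull of the distributions
$s_{i,j}\delta_{a,A(i)}\delta_{b,B(j)}$, where $A$ and $B$ assign
outcomes to settings. We use only that $\cL$ is convex and compact and
has a strictly positive member $u$, such as the one with uniformly
random outcomes. The number of parties therefore plays no role.

Let $W_k$ be the record available before trial $k$. It consists of
$x_1,\ldots,x_{k-1}$ and any side information collected so far. An
\emph{LR model} is a process in which the distribution of $x_k$ given
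$W_k$ always belongs to $\cL$. The trials are \emph{i.i.d. with
distribution $q$} if this conditional distribution is always $q$. A
\emph{protocol} computes a number $\pi_n\in[0,1]$ from $(W_n,x_n)$ for
each $n$. It is \emph{valid} if, for every LR model and every $n$,
\begin{equation}
\Prob(\pi_n\leq\alpha)\leq\alpha \qquad (0<\alpha<1).
\label{eq:valid}
\end{equation}

With logarithms to base $2$, the Kullback-Leibler (KL) divergence and
the statistical strength are
\begin{align}
D(q|p)&=\sum_{x:\,q(x)>0}q(x)\log\frac{q(x)}{p(x)},\\
S_q&=\min_{p\in\cL}D(q|p).
\end{align}
The minimum is attained by compactness and lower semicontinuity. It is
at most $D(q|u)<\infty$, so a minimizer is positive wherever $q$ is.

A \emph{PBR protocol} chooses, as functions of $W_k$, a distribution
$q_k$ (the prediction) and a minimizer $p_k\in\cL$ of
$D(q_k|\,\cdot\,)$. It sets $R_k(x)=q_k(x)/p_k(x)$, with $R_k(x)=0$
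where $q_k(x)=0$, and computes
\begin{equation}
P_n=\prod_{k=1}^nR_k(x_k),\qquad \pbr_n=\min(1/P_n,1).
\label{eq:pbr}
\end{equation}
The result to be proved is the following.

\medskip
\noindent\textbf{Theorem}~\cite{ZGK}.
(a) \emph{Every PBR protocol is valid.}

\noindent(b) \emph{If the trials are i.i.d. with distribution $q$, then
every valid protocol satisfies, almost surely,}
\begin{equation}
\limsup_{n\to\infty}\frac{\log(1/\pi_n)}{n}\leq S_q.
\label{eq:upper}
\end{equation}
(c) \emph{If in addition the predictions almost surely satisfy
$q_k\to q$ and $q_k(x_k)>0$ for all $k$, then almost surely}
\begin{equation}
\lim_{n\to\infty}\frac{\log\bigl(1/\pbr_n\bigr)}{n}=S_q.
\label{eq:rate}
\end{equation}
\medskip

No speed of convergence is assumed, and $q$ may have zeros. The
condition $q_k(x_k)>0$ is also required in Ref.~\cite{ZGK}, since one
vanishing factor makes all later $P_n$ zero. Predictions that meet both
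conditions are given in App.~\ref{sect:estimation}.

\subsection{Increment-based Proof}

Reference~\cite{ZGK} obtains (b) from Bahadur's
theorem~\cite{Bahadur}; see Ref.~\cite{Raghavachari} for its general
form. For (c), it considers the expected value $\bar l$ of $\log R_k$
when the prediction is $q'$, and shows by two calculations with KL
divergences that
\begin{equation}
S_q-D(q|q')\leq\bar l\leq S_q.
\label{eq:sandwich}
\end{equation}
These bounds concern conditional expectations. Passing from them to the
observed $p$-values takes a further step, such as a strong law for
martingale differences, which is left implicit there.

\subsection{Proofs of Related Results}

Brand\~ao \emph{et al.}~\cite{Brandao} prove Stein's lemma for convex
hypotheses with memory, using a test designed for alternatives
specified in advance. Waudby-Smith, Sandoval, and
Jordan~\cite{WaudbySmith} derive almost sure optimal growth for betting
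strategies that satisfy a regret bound. Tuynman and
Mathieu~\cite{Tuynman} study products like $P_n$ with Bayesian
predictions. They prove optimality of the prior-averaged expected
logarithm among test supermartingales and control the observed growth
by concentration inequalities. Ram and Ramdas~\cite{Ram} and Degenne
and Serr\'e~\cite{Degenne} determine the best rate of $p$-values for
arbitrary i.i.d. null hypotheses, using statistics optimized over
$n$ observations at once.

\subsection{Proof by Direct Comparison}

We compare $P_n$ with a competing $p$-value on the same data, before
knowing the rate of either. One expectation bound then takes the place
of Bahadur's theorem, both inequalities in Eq.~\eqref{eq:sandwich}, and
the martingale strong law. No regret bound, concentration inequality,
or continuity of the minimizer $p_k$ is needed.

The tools have precedents. That likelihood ratios limit how small valid
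$p$-values can be is the principle behind the work of Bahadur and
Raghavachari~\cite{Bahadur,Raghavachari,BR}. It is also known that a
likelihood ratio to one null distribution has optimal expected
logarithm if its mean is at most $1$ under all of
them~\cite{Grunwald,Larsson}. Taking a power of a $p$-value to make its
reciprocal integrable is a standard calibration~\cite{Shafer}, and
passing from a bound on the mean of a ratio to an almost sure
comparison is familiar from portfolio theory~\cite{Algoet}. Our
contribution is to apply these tools to the LR model formed by the
protocol's own denominators, so that (b) and (c) become two instances
of the same inequality.

\section{Theory}
\label{sect:theory}

\subsection{Validity}
\label{subsect:validity}

This step follows Ref.~\cite{ZGK}, and the Bell inequality in it goes
back to Ref.~\cite{Acin}. Let $p\in\cL$. By convexity of $\cL$, the
function $\beta\mapsto D(q_k|(1-\beta)p_k+\beta p)$ on $[0,1]$ is
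smallest at $0$. Its right derivative there is
$[1-\sum_xp(x)R_k(x)]/\ln2$, so
\begin{equation}
\sum_xp(x)R_k(x)\leq1.
\label{eq:bell}
\end{equation}
Under an LR model, each factor $R_k(x_k)$ thus has mean at most $1$
given $W_k$, and $W_k$ determines the earlier factors. Hence
$\langle P_n\rangle\leq1$, and Markov's inequality gives
$\Prob(P_n\geq1/\alpha)\leq\alpha$. This proves (a).

\subsection{Comparison Inequality}
\label{subsect:comparison}

Let the experiment have i.i.d. trials with distribution $q$. Take any
valid protocol $\pi_n$ and any PBR protocol for which almost surely all
$q_k(x_k)$ are positive. Its accumulated prediction error is
\begin{equation}
\Delta_n=\sum_{k=1}^n\log\frac{q(x_k)}{q_k(x_k)}.
\end{equation}
We claim that almost surely, for all large $n$,
\begin{equation}
\frac{\log(1/\pi_n)}{n+1}\leq\frac{\log P_n+\Delta_n+3\log n}{n}.
\label{eq:key}
\end{equation}

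To see this, let $M$ be the process that draws $x_k$ from $p_k$ instead
of $q$ and generates any side information as the experiment does.
Since $p_k$ is a function of $W_k$ with values in $\cL$, \emph{the
process $M$ is an LR model}. Define
\begin{equation}
Z_n=\pi_n^{-n/(n+1)}\prod_{k=1}^n\frac{p_k(x_k)}{q(x_k)}.
\end{equation}
Its mean in the experiment satisfies
\begin{equation}
\langle Z_n\rangle
\leq\bigl\langle\pi_n^{-n/(n+1)}\bigr\rangle_M
\leq\int_0^1\!\alpha^{-n/(n+1)}d\alpha=n+1.
\label{eq:mean}
\end{equation}
The first inequality holds because the product replaces each weight
$q(x_k)$ by $p_k(x_k)$, and records with some $q(x_k)=0$ can only add
to the mean under $M$. The second is Eq.~\eqref{eq:valid} for $M$,
which says that $\pi_n$ is stochastically at least as large as a
uniform variable on $[0,1]$.

By Eq.~\eqref{eq:mean}, $\sum_nZ_n/n^3$ has finite mean. So almost
surely it converges, and $Z_n\leq n^3$ for all large $n$. Taking
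logarithms gives Eq.~\eqref{eq:key}, because
\begin{equation}
\log Z_n=\frac{n}{n+1}\log(1/\pi_n)-\log P_n-\Delta_n.
\end{equation}

\subsection{Confidence-gain Rates}
\label{subsect:rates}

Consider the PBR protocol that always predicts $q$ and always uses the
same minimizer $p^*$. Write $P_n^*$ and $\pi_n^*$ for its statistic and
$p$-value. Its prediction error is zero, and the strong law of large
numbers gives, almost surely,
\begin{equation}
\frac{\log P_n^*}{n}
=\frac1n\sum_{k=1}^n\log\frac{q(x_k)}{p^*(x_k)}\longrightarrow S_q.
\label{eq:oracle}
\end{equation}
Putting this protocol on the right of Eq.~\eqref{eq:key} proves (b).

For (c), put it on the left, as we may by (a), and put the given PBR
protocol on the right. The terms of $\Delta_n$ are finite, and they
tend to zero because $q_k\to q$ and $x_k$ lies in the finite support of
$q$. Hence $\Delta_n/n\to0$. Since $1/\pi_n^*\geq P_n^*$ and
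$1/\pbr_n\geq P_n$, Eqs.~\eqref{eq:key} and~\eqref{eq:oracle} give
\begin{equation}
\liminf_{n\to\infty}\frac{\log\bigl(1/\pbr_n\bigr)}{n}\geq S_q
\end{equation}
almost surely. The upper limit is at most $S_q$ by (a) and (b). This
completes the proof of the theorem.

\section{Conclusion}
\label{sect:conclusion}

The two properties of the PBR protocol come from two separate features
of its denominators. They minimize the KL divergence, which makes the
protocol valid. They belong to $\cL$, which makes them an LR model that
every competitor must allow for. Once the predictions converge, the
second feature gives optimality without any analysis of how the
denominators vary from trial to trial.

The comparison does not depend on the trials being i.i.d. If the source
drifts or has memory, the proof of Eq.~\eqref{eq:key} applies with
$q(x_k)$ replaced in $Z_n$ and $\Delta_n$ by the true probability of
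$x_k$ given $W_k$. For such a source too, any loss of gain rate
relative to another valid protocol is bounded by the prediction error
per trial.

\appendix*
\section{}

\subsection{Statistical Conventions}
\label{sect:conventions}

With side information, the record is
$W_k=(w_1,x_1,\ldots,x_{k-1},w_k)$, where $w_k$ is drawn from a
probability kernel $\kappa_k$ given what precedes it. All functions of
the record are taken to be measurable. The law of $(W_n,x_n)$ is
$\prod_k\kappa_k(dw_k)q(x_k)$ in the experiment and
$\prod_k\kappa_k(dw_k)p_k(x_k)$ under $M$. The kernels are the same,
which is why they do not appear in $Z_n$. Models with hidden memory are
covered by our definition, because averaging over the hidden part of
the past keeps the distribution of $x_k$ in $\cL$.

Reference~\cite{ZGK} also describes a valid $p$-value as $b(T)$, where
$T$ is a statistic and $b(t)\geq\Prob(T\geq t)$ for all LR models.
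Section~\ref{subsect:validity} proves this for $T=P_n$ and
$b(t)=\min(1/t,1)$. Every $p$-value of this form satisfies
Eq.~\eqref{eq:valid}. Indeed, $b(T)\leq\alpha$ places $T$ in the union
of the nested half-lines $[t,\infty)$ with $b(t)\leq\alpha$, each of
which has probability at most $\alpha$. Moreover, the proof of (b) uses
validity only for i.i.d. trials with distribution $p^*$, so (b) also
covers protocols that disregard memory.

The gain rate can alternatively be defined by expected log-$p$-values.
Equation~\eqref{eq:bell} with $p=u$ gives $R_k(x)\leq1/u(x)$, so
$n^{-1}\log(1/\pbr_n)$ lies between $0$ and $\max_x\log(1/u(x))$. By
bounded convergence, Eq.~\eqref{eq:rate} holds in expectation as well.

\subsection{Converging Predictions}
\label{sect:estimation}

Let $f_k$ be the empirical distribution of $x_1,\ldots,x_k$. The
predictions $q_1=u$ and $q_{k+1}=(kf_k+u)/(k+1)$ are strictly positive
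and converge to $q$ almost surely, so (c) applies without any knowledge
of $q$.

The estimator of Ref.~\cite{ZGK} replaces $f_k$ by a
maximum-likelihood estimate $g_k$ among the no-signaling distributions
with the prescribed setting probabilities, a set assumed to contain
$q$. Then $D(f_k|g_k)\leq D(f_k|q)\to0$ almost surely. Pinsker's
inequality~\cite{Cover}, $\|f-g\|_1^2\leq(2\ln2)D(f|g)$, gives
$g_k\to q$, so (c) applies again. Updating only after blocks of fixed
length preserves convergence and positivity. Setting $R_k=1$ in the
first block amounts to predicting $u$ there.

\subsection{Inexact Predictions and Minimizers}
\label{sect:inexact}

The bounds in Eq.~\eqref{eq:sandwich} were not used above, but they
follow from what we proved. Use a constant prediction $q'$ with
$D(q|q')<\infty$ and a fixed minimizer. By the strong law,
$n^{-1}\log P_n\to\bar l$ and $\Delta_n/n\to D(q|q')$. Parts (a) and
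(b) give the upper bound, and Eq.~\eqref{eq:key} with $\pi_n=\pi_n^*$
gives the lower bound. If $D(q|q')=\infty$, then $\bar l=-\infty$ and
both bounds are trivial.

Finally, suppose that numerical minimization returns a $p_k\in\cL$ that
is positive wherever $q_k$ is but need not be optimal. Following
Ref.~\cite{ZGK}, divide $R_k$ by
\begin{equation}
1+\epsilon_k=\max_{p\in\cL}\sum_xp(x)R_k(x).
\end{equation}
This restores Eq.~\eqref{eq:bell} and hence validity.
Section~\ref{subsect:comparison} did not use minimality of $p_k$, so
Eq.~\eqref{eq:key} holds for the corrected statistic with
$\sum_{k\leq n}\log(1+\epsilon_k)$ added to $\Delta_n$. Under the
assumptions of (c), the argument of Sec.~\ref{subsect:rates} then shows
that at most $\log(1+\epsilon)$ is lost from the gain rate if all
$\epsilon_k\leq\epsilon$, and that nothing is lost if $\epsilon_k\to0$.

\begin{thebibliography}{99}

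\bibitem{Bell}
J.~S. Bell, Physics \textbf{1}, 195 (1964).

\bibitem{Barrett}
J.~Barrett, D.~Collins, L.~Hardy, A.~Kent, and S.~Popescu,
Phys. Rev. A \textbf{66}, 042111 (2002).

\bibitem{Gill}
R.~D. Gill, in \emph{Mathematical Statistics and Applications:
Festschrift for Constance van Eeden}, IMS Lecture Notes--Monograph
Series, Vol.~42 (2003), pp.~133--154; arXiv:quant-ph/0110137.

\bibitem{ZGK}
Y.~Zhang, S.~Glancy, and E.~Knill, \emph{Asymptotically optimal data
analysis for rejecting local realism}, Phys. Rev. A \textbf{84}, 062118
(2011); arXiv:1108.2468.

\bibitem{VanDam}
W.~van Dam, R.~D. Gill, and P.~D. Gr\"unwald,
IEEE Trans. Inf. Theory \textbf{51}, 2812 (2005).

\bibitem{Bahadur}
R.~R. Bahadur, in \emph{Proc. Fifth Berkeley Symp. on Math. Statist.
and Prob.}, Vol.~1 (Univ. of Calif. Press, 1967), pp.~13--26.

\bibitem{Raghavachari}
M.~Raghavachari, Ann. Math. Statist. \textbf{41}, 1695 (1970).

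\bibitem{Brandao}
F.~G. S.~L. Brand\~ao, A.~W. Harrow, J.~R. Lee, and Y.~Peres,
\emph{Adversarial hypothesis testing and a quantum Stein's lemma for
restricted measurements}, arXiv:1308.6702.

\bibitem{WaudbySmith}
I.~Waudby-Smith, R.~Sandoval, and M.~I. Jordan, \emph{Universal
log-optimality for general classes of e-processes and sequential
hypothesis tests}, arXiv:2504.02818.

\bibitem{Tuynman}
A.~Tuynman and T.~Mathieu, \emph{Optimal posterior e-values with
non-convex parameter sets with applications to voting systems},
arXiv:2606.29998.

\bibitem{Ram}
A.~Ram and A.~Ramdas, \emph{The optimal betting wealth growth rate},
arXiv:2604.25280.

\bibitem{Degenne}
R.~Degenne and G.~Serr\'e, \emph{The optimal rates of sequential
testing and bandit identification}, arXiv:2612.05673.

\bibitem{BR}
R.~R. Bahadur and M.~Raghavachari, in \emph{Proc. Sixth Berkeley Symp.
on Math. Statist. and Prob.}, Vol.~1 (Univ. of Calif. Press, 1972),
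pp.~129--152.

\bibitem{Grunwald}
P.~Gr\"unwald, R.~de Heide, and W.~Koolen, \emph{Safe testing},
arXiv:1906.07801.

\bibitem{Larsson}
M.~Larsson, A.~Ramdas, and J.~Ruf, \emph{The numeraire e-variable and
reverse information projection}, arXiv:2402.18810.

\bibitem{Shafer}
G.~Shafer, A.~Shen, N.~Vereshchagin, and V.~Vovk,
Statist. Sci. \textbf{26}, 84 (2011); arXiv:0912.4269.

\bibitem{Algoet}
P.~H. Algoet and T.~M. Cover, Ann. Probab. \textbf{16}, 876 (1988).

\bibitem{Acin}
A.~Ac\'in, R.~Gill, and N.~Gisin,
Phys. Rev. Lett. \textbf{95}, 210402 (2005).

\bibitem{Cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory},
2nd ed. (Wiley, 2006), Lemma~11.6.1.

\end{thebibliography}

\end{document}
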